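# Stochastic Difference-of-Convex Optimization with Nonsmooth Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

For the online difference-of-convex (DC) program $\min_x G(x)-H(x)+r_1(x)-r_2(x)$ with $H=\mathbb E h_\xi$, momentum-based DCA uses $\mathcal O(\epsilon^{-4})$ samples when $H$ is smooth. Its $\mathcal O(\epsilon^{-3})$ rate requires sample gradients that are Lipschitz in mean square. We obtain the faster rate, up to logarithms, with no continuity assumption on the sample gradients. It suffices that the samples are convex, the noise is bounded, and one of the two functions $H$ and $G+r_1-r_2$ has Hessian trace at most $\tau$. In particular, $H$ itself may be nonsmooth.

More generally, suppose the noise has $L^q$ norm at most $\sigma$, where $2\le q\le\infty$. With $\rho$-strongly convex subproblems and initial gap $\Delta$, the sample complexity for small $\epsilon$ is
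$$\tilde{\mathcal O}\Big(\frac{\rho\Delta\sigma^2}{\epsilon^4}\,\min\Big\{1,\ \sqrt{\frac\tau\rho}\,\frac{\epsilon}{\sigma}\Big\}^{\frac{q-2}{q-1}}\Big).$$
For $\tau\ge\rho$, we prove a lower bound that matches it in every parameter up to logarithms. A single-loop variant attains the same rate when $G$ is also stochastic.

## 1 Introduction

The problem of interest is
$$\min_{x\in\mathbb R^n}\ F(x):=G(x)-H(x)+r_1(x)-r_2(x),\qquad H=\mathbb E_\xi[h_\xi],\tag{1}$$
where all four terms are convex and $H$ is seen only through a stream of samples. In many DC models each $h_\xi$ is convex but has a kink. Two examples follow.

**Example 1 (Truncated least squares).** Let $F(x)=\mathbb E\min\{(y-a^\top x)^2,c^2\}$, with $\|a\|\le D$ and $\mathbb E|y|<\infty$. Let $\operatorname{hub}_c(r)$ equal $r^2$ for $|r|\le c$ and $2c|r|-c^2$ otherwise. The identity
$$\min\{r^2,c^2\}=\operatorname{hub}_c(r)-2c(|r|-c)_+$$
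gives a smooth $G$ and convex samples $h_\xi$ with subgradients bounded by $2cD$. For discrete data, $H$ need not be differentiable.

**Example 2 (Sparse robust regression with continuous responses).** Add a capped-$\ell_1$, SCAD or MCP penalty to Example 1, and let $y$ have a bounded density given $a$. Now $G+r_1$ is nonsmooth and $H$ is smooth. Between two points $x$ and $x'$, a sample gradient typically jumps with probability of order $\|x-x'\|$. The averaged smoothness condition
$$\mathbb E\|\nabla h_\xi(x)-\nabla h_\xi(x')\|^2\le L^2\|x-x'\|^2\tag{2}$$
then fails for every $L$.

**Stochastic DC: known rates.** Non-asymptotic guarantees go back to Nitanda and Suzuki (2017) and Xu et al. (2019). Hu et al. (2024) obtain $\mathcal O(\epsilon^{-4})$ for near-criticality with nonsmooth components. The $\mathcal O(\epsilon^{-3})$ bounds of DCA-PAGE (Nguyen et al., 2025) and MoSSP-R (Li et al., 2026) both assume averaged smoothness.

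The closest work is Chayti and Jaggi (2025, Theorems 1–4). For $L$-smooth $H$, their damped method MDCA uses $\mathcal O(L\Delta\sigma^2\epsilon^{-4})$ samples with Polyak momentum. Under (2) it uses $\mathcal O(L\Delta\sigma\epsilon^{-3})$ samples with momentum-based variance reduction (MVR). They leave nonsmooth $H$ open, and the truncated quadratic lies outside their assumptions. None of these results goes below $\epsilon^{-4}$ on either example.

**Variance reduction in nonconvex optimization.** The $\epsilon^{-3}$ rate under averaged smoothness is due to Fang et al. (2018), and its momentum form to Cutkosky and Orabona (2019). Arjevani et al. (2023) show that it is optimal, and that bounded variance alone forces $\epsilon^{-4}$.

Our estimator is an online arrangement of nested variance reduction (Zhou et al., 2018). It is also related to the tree-based estimator of Arora et al. (2023), and it allocates samples as in multilevel Monte Carlo (Giles, 2008). The main new step is to show that, for convex samples, the decrease of $F$ bounds the total variation of the sample subgradients along the trajectory.

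**Contributions.**

- **Variance reduction from convexity (Theorem 1).** We obtain the exponent $3+\frac1{q-1}$, and hence $\tilde{\mathcal O}(\epsilon^{-3})$ for bounded noise, without (2). This holds for smooth $H$ with arbitrary $G+r_1$. It also holds for nonsmooth $H$ with smooth $G+r_1$. Only $\mathcal O(\epsilon^{-2})$ subproblems are solved.
- **Constant batch (Theorem 2).** For smooth $H$ and bounded noise, the rate $\tilde{\mathcal O}(\epsilon^{-3})$ holds with one fresh sample per iteration and no warm-up batch.
- **A matching lower bound (Theorem 3).** The dependence on $q$ and on the trace is optimal up to logarithms.
- **A single-loop variant (Theorem 4).** With $G$ also stochastic, we reach stationarity of $F$ itself at the same rate. For Example 1 this gives $\tilde{\mathcal O}((cD/\epsilon)^3)$ oracle calls in every dimension.

Compared with Chayti and Jaggi, we add convexity of the samples, which is already part of the formulation of Nguyen et al. (2025). The gain also needs a noise moment above two, and it carries a trace factor. Theorem 3 shows that these last two features are unavoidable.

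**Notation.** Norms are Euclidean, $t_+=\max\{t,0\}$, and $Z\sim\mathcal N(0,I_n)$. The symbol $\tilde{\mathcal O}$ hides logarithms. For a random vector $Y$, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We use $0^0=1$.

## 2 Setup, assumptions, and convergence criteria

### 2.1 Problem and assumptions

Write $f:=G+r_1$ and $P:=f-r_2$, so that $F=P-H$. The constants $\rho,\Delta,\sigma,\tau$ below are positive.

**Assumption 1 (Well-posedness).** The function $f$ is proper, closed and $\rho$-strongly convex. The function $r_2$ is finite and convex, with a measurable selection $w(x)\in\partial r_2(x)$. Moreover $F(x^0)-\inf F\le\Delta$.

Adding $\frac\rho2\|\cdot\|^2$ to both $r_1$ and $r_2$ supplies strong convexity without changing $F$, $P$ or $H$.

**Assumption 2 (Convex samples).** Each $h_\xi$ is finite and convex, and $H=\mathbb Eh_\xi$ is finite. The oracle returns a jointly measurable, integrable $s_\xi(x)\in\partial h_\xi(x)$, with mean $s(x)\in\partial H(x)$. For some $q\in[2,\infty]$ and all $x$,
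$$\|s_\xi(x)-s(x)\|_{L^q}\le\sigma .$$
We put $\nu:=\frac{q-2}{q-1}\in[0,1]$, with $\nu=1$ for $q=\infty$.

A function $\Phi:\mathbb R^n\to\mathbb R$ with an affine minorant *has trace at most $\tau$* if
$$\mathbb E\,\Phi(x+\theta Z)\le\Phi(x)+\tfrac12\tau\theta^2\qquad\text{for all }x\text{ and all }\theta>0.$$

**Assumption 3 (One regular side).** One of the following holds:

- **(A)** $H$ has trace at most $\tau$.
- **(B)** $P$ is finite and has trace at most $\tau$.

We write $\kappa:=\tau/\rho$.

Note that $P\ge\inf F+H$ has an affine minorant. A $C^2$ function with bounded Hessian and $\operatorname{tr}\nabla^2\Phi\le\tau$ has trace at most $\tau$, by the heat equation. An $L$-smooth function has trace at most $nL$. By Jensen's inequality, subtracting $r_2$ preserves a trace bound.

For a linear model $\mathbb E\,\ell_\xi(a^\top x)$ with $L_0$-smooth $\ell_\xi$, one can take $\tau=L_0\mathbb E\|a\|^2$, independently of $n$. Thus Example 1 satisfies (B), and Example 2 satisfies (A) after averaging over $y$.

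### 2.2 Convergence criteria

Let $X(v):=\arg\min_x\{f(x)-\langle v,x\rangle\}$. This map is $1/\rho$-Lipschitz. We use the two criteria of Chayti and Jaggi (2025), the *DCA residual* and the *critical distance*:
$$\mathcal R(x):=\rho\,\|X(s(x)+w(x))-x\|,\qquad \mathcal D(x):=\operatorname{dist}\big(s(x)+w(x),\partial f(x)\big).$$
In their notation, $\mathcal R(x)^2=\rho^2R(x;w(x))\ge\rho^2R_{\min}(x)$. The rates quoted in Section 1 are in this normalization.

If $\mathcal R(x)=0$, then $s(x)+w(x)\in\partial f(x)$, so $x$ is DC-critical. The Lipschitz property of $X$ gives $\mathcal R\le\mathcal D$.

## 3 Algorithm

### 3.1 DCA with multiscale momentum

Fix a horizon $T$ and let $J:=1+\lfloor\log_2T\rfloor$. For a level $0\le j<J$ and $k\ge1$, define a block of iterations and its anchor by
$$I_{j,k}:=\{(k-1)2^j,\dots,k2^j-1\},\qquad z_{j,k}:=x^{(k-1)2^j}.$$
The increment attached to this block is
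$$Y_{j,1}(\xi):=s_\xi(x^0),\qquad Y_{j,k}(\xi):=s_\xi(z_{j,k})-s_\xi(z_{j+1,\lfloor k/2\rfloor})\quad(k\ge2).$$
The second anchor equals $z_{j,k-1}$ for even $k$ and $z_{j,k-2}$ for odd $k$. Both anchors are therefore known when the block starts.

Let $c_{j,k}$ be the average of $Y_{j,k}(\xi)$ over all samples drawn during $I_{j,k}$. At time $t$, the last completed block of level $j$ has index $k_j(t):=\lfloor(t+1)/2^j\rfloor$.

> **Algorithm 1.** Input: $x^0$, horizon $T$, batch size $b$, stepsize $\eta\in(0,1]$, radius $\theta>0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Draw $b$ fresh independent samples. On every level, add them to the running average of the block containing $t$.
> 2. Set $g^t=\sum_{j:\,2^j\le t+1}c_{j,k_j(t)}$.
> 3. Solve the subproblem: $\tilde x^{t+1}=X(g^t+w(x^t))$.
> 4. Set $x^{t+1}=x^t+\eta(\tilde x^{t+1}-x^t)+p^t$. In case (A), $p^t=0$. In case (B), $p^t=\theta\sqrt E\,Z$, with fresh independent $E\sim\mathrm{Exp}(1)$ and $Z$.
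>
> Draw $t^\star$ uniformly from $\{0,\dots,T-1\}$. Return $\hat x=x^{t^\star}$ and $\tilde x=\tilde x^{t^\star+1}$.

### 3.2 Discussion of the algorithm

**Cost.** Each sample is evaluated at no more than $2J$ points and then discarded. The memory is $\mathcal O(J)$ vectors, whatever the batch size.

**Why several scales.** A recursive estimator adds up the errors of many consecutive increments. When subgradients jump, each of these errors is too large. Here $g^t$ contains at most $J$ increments, and longer increments receive proportionally more samples.

**Why a perturbation.** A kink of $H$ is a ridge of $F$. A random step across it lowers the objective, and this decrease pays for the jump in the sample subgradients.

## 4 Analysis: variance, descent, and the role of convexity

Define the Bregman gap and a pseudometric by
$$B(z,x):=H(z)-H(x)-\langle s(x),z-x\rangle\ge0,\qquad d(x,y):=\mathbb E_\xi\|s_\xi(x)-s_\xi(y)\|.$$
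With $e^t:=g^t-s(x^t)$, the analysis tracks three averages:
$$V:=\frac1T\sum_{t<T}\mathbb E\|e^t\|^2,\qquad U:=\frac{\rho^2}T\sum_{t<T}\mathbb E\|\tilde x^{t+1}-x^t\|^2,\qquad M:=\frac1T\sum_{t<T}\mathbb E\,d(x^t,x^{t+1}).$$

### 4.1 Variance bound

Put $S:=\sum_{j<J}2^{-j(1-\nu)}$. Then $S\le\min\{J,2(q-1)\}$.

**Lemma 1 (Variance from variation).** Under Assumption 2, $V$ is finite and
$$V\le\frac{6\sigma^2}{b}\Big[\frac JT+4S\Big(\frac{2M}\sigma\Big)^{\nu}\Big].$$

*Proof sketch.* Interpolation between $L^1$ and $L^q$ bounds the variance of an increment by a power of the $d$-distance between its anchors. On each level, the triangle inequality bounds the expected sum of these distances by $2TM$. The full proof is in Appendix A.

### 4.2 Variation of convex samples

The next lemma uses no smoothness. It is in the spirit of the $L^1$ gradient-stability bounds for convex functions of Lee et al. (2018).

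**Lemma 2 (Variation from the Bregman gap).** Under Assumption 2, for all $x,y$ and $\theta>0$:

1. $\theta\,d(x,y)\le\sqrt{2\pi}\ \mathbb E B(y+\theta Z,x)$.
2. For $p=\theta\sqrt E\,Z$, we have $\theta\,\mathbb E\,d(x,y+p)\le6\,\mathbb EB(y+p,x)$.

*Proof.* The function $\varphi_\xi(z):=h_\xi(z)-h_\xi(x)-\langle s_\xi(x),z-x\rangle$ is convex and nonnegative. It has the subgradient $v_\xi:=s_\xi(y)-s_\xi(x)$ at $y$. Hence
$$\varphi_\xi(y+\theta Z)\ge\theta\,\langle v_\xi,Z\rangle_+ .$$
The right side has $Z$-expectation $\theta\|v_\xi\|/\sqrt{2\pi}$. Since $\mathbb E_\xi\varphi_\xi=B(\cdot,x)$, part 1 follows.

For part 2, apply part 1 at the point $y+p$ with radius $\theta/\sqrt2$, and average over $p$:
$$\theta\,\mathbb E\,d(x,y+p)\le2\sqrt\pi\ \mathbb EB\big(y+\theta\sqrt{E+1/2}\,Z,\ x\big).$$
The density of $E+\frac12$ is at most $\sqrt{\mathrm e}$ times that of $E$, and $B\ge0$. Finally, $2\sqrt{\pi\mathrm e}<6$. ∎

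In part 2 the same perturbation appears on both sides. This is the reason for the exponential scale mixture in step 4.

### 4.3 Descent template

The usual descent inequality for DCA keeps only a quadratic lower bound on $B$ (Nguyen et al., 2025, Lemma 7; Chayti and Jaggi, 2025, Lemma 7). We keep $B$ itself.

**Lemma 3 (Descent pays for variation).** Let Assumptions 1 and 2 hold.

1. If $p^t\equiv0$, then $\dfrac U4\le\dfrac{\rho\Delta}{\eta T}+V$.
2. If Assumption 3 holds and $\eta=1$, then
$$\frac U4+\frac{\rho\theta}6M\le\frac{\rho\Delta}T+V+\frac{\rho\tau\theta^2}2 .$$

*Proof.* Fix $t$. Write $x=x^t$, $w=w(x)$, $\zeta=\tilde x^{t+1}-x$ and $y=x+\eta\zeta$. Since $g^t+w\in\partial f(\tilde x^{t+1})$, strong convexity gives
$$f(\tilde x^{t+1})\le f(x)+\langle g^t+w,\zeta\rangle-\tfrac\rho2\|\zeta\|^2 .$$
We also have
$$f(y)\le(1-\eta)f(x)+\eta f(\tilde x^{t+1}),\qquad r_2(y)\ge r_2(x)+\eta\langle w,\zeta\rangle,$$
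and $H(y)=H(x)+\eta\langle s(x),\zeta\rangle+B(y,x)$. Combining these and applying Young's inequality,
$$F(y)+B(y,x)\le F(x)+\eta\Big(\langle e^t,\zeta\rangle-\frac\rho2\|\zeta\|^2\Big)\le F(x)+\eta\Big(\frac{\|e^t\|^2}\rho-\frac\rho4\|\zeta\|^2\Big).\tag{3}$$
Dropping $B$, taking expectations and summing proves part 1.

For part 2, let $\mathbb E_p$ denote expectation over $p^t$ alone. We claim that
$$\mathbb E_p\Big[F(x^{t+1})+\frac\theta6\,d(x,x^{t+1})\Big]\le F(y)+B(y,x)+\frac{\tau\theta^2}2.\tag{4}$$

*Case (A).* Here $x^{t+1}=y$. The function $B(\cdot,x)$ differs from $H$ by an affine function, so it has trace at most $\tau$. Lemma 2(1) gives (4).

*Case (B).* By Lemma 2(2), the left side of (4) is at most $\mathbb E_p[F(y+p^t)+B(y+p^t,x)]$. The function $F+B(\cdot,x)$ differs from $P$ by an affine function, so it has trace at most $\tau$. Conditioning on $E$ and using $\mathbb EE=1$ gives (4).

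Now combine (3) and (4), take expectations, sum over $t$, and multiply by $\rho/T$. All expectations are finite by induction on $t$, because $F$ is bounded below and $V<\infty$. ∎

### 4.4 Convergence rates

**Lemma 4 (Conversion to the two criteria).** We have $\mathbb E\,\mathcal R(\hat x)^2\le2(U+V)$. Moreover:

- If $H+r_2$ is $L'$-smooth, then $\mathbb E\,\mathcal D(\tilde x)^2\le(1+L'^2/\rho^2)(U+V)$.
- If $f$ is $L'$-smooth, the same bound holds for $\mathbb E\,\mathcal D(\hat x)^2$.

*Proof.* Let $\zeta=\tilde x^{t+1}-x^t$. Since $X$ is $1/\rho$-Lipschitz, $\mathcal R(x^t)\le\rho\|\zeta\|+\|e^t\|$. The inclusion $g^t+w(x^t)\in\partial f(\tilde x^{t+1})$ shows that $L'\|\zeta\|+\|e^t\|$ bounds $\mathcal D(\tilde x^{t+1})$ in the first case and $\mathcal D(x^t)$ in the second. Apply Cauchy–Schwarz and average. ∎

**Theorem 1 (Rate without averaged smoothness).** Let Assumptions 1–3 hold, let $0<\epsilon\le\sqrt{\rho\Delta}$, and put $\delta=\epsilon/5$. Run Algorithm 1 with
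$$\eta=1,\quad\theta=\frac\delta{\sqrt{\rho\tau}},\quad T=\Big\lceil\frac{\rho\Delta}{\delta^2}\Big\rceil,\quad b=\Big\lceil\frac{\sigma^2}{\delta^2}\max\Big\{\frac{12J}T,\ 48S\Big(\frac{12\sqrt\kappa\,\delta}\sigma\Big)^\nu\Big\}\Big\rceil .$$
Then $U+V\le\epsilon^2/2$, and hence $\mathbb E\,\mathcal R(\hat x)^2\le\epsilon^2$. The number of samples is
$$bT=\mathcal O\Big(\frac{\rho\Delta+J\sigma^2}{\epsilon^2}+S\,\frac{\rho\Delta\sigma^2}{\epsilon^4}\Big(\frac{\sqrt\kappa\,\epsilon}\sigma\Big)^{\nu}\Big),\tag{5}$$
with a universal constant. There are at most $2JbT$ subgradient evaluations. For $q=\infty$, the last term of (5) is
$$J\sqrt{\tau\rho}\;\Delta\sigma\,\epsilon^{-3}.$$

*Proof.* Put $W:=\rho\theta M/6$, so that $2M=12\sqrt\kappa\,W/\delta$. Lemma 1, the choice of $b$, and the inequality $u^\nu\le1+u$ give
$$V\le\frac{\delta^2}2+\frac{\delta^2}2\Big(\frac W{\delta^2}\Big)^\nu\le\delta^2+\frac W2 .$$
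Lemma 3(2) gives $U/4+W\le\frac32\delta^2+V$. Therefore $U/4+W/2\le\frac52\delta^2$, and
$$U+V\le U+W/2+\delta^2\le11\delta^2\le\epsilon^2/2 .$$
Lemma 4 gives the residual bound, and multiplying $b$ by $T$ gives (5). ∎

**Corollary 1 (Critical distance).** Let Assumptions 1 and 2 hold with $q=\infty$. Suppose that either $H+r_2$ or $G+r_1$ is $L'$-smooth, and let $\tau\le nL'$ be a trace bound for $H$ or $P$, respectively. For $\epsilon\le\sqrt{L'\Delta}$, a point with $\mathbb E\,\mathcal D^2\le\epsilon^2$ is found with
$$\tilde{\mathcal O}\Big(\frac{L'\Delta+\sigma^2}{\epsilon^2}+\frac{\sqrt{\tau L'}\,\Delta\sigma}{\epsilon^3}\Big)$$
subgradient evaluations.

*Proof.* Add $\frac{L'}2\|\cdot\|^2$ to $r_1$ and $r_2$. This leaves $\mathcal D$, $P$ and $H$ unchanged, permits $\rho=L'$, and makes the smooth component $2L'$-smooth. Apply Theorem 1 at accuracy $\epsilon/2$, followed by Lemma 4. ∎

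In case (B), every $x^t$ with $t\ge1$ has a density. Hence $F$ is almost surely differentiable there, and $\mathcal D(x^t)=\|\nabla F(x^t)\|$.

**Theorem 2 (One sample per iteration).** Let Assumptions 1, 2 and 3(A) hold with $q=\infty$, and let $H$ be $L$-smooth. Run Algorithm 1 with
$$b=1,\qquad\eta=\min\Big\{1,\frac{\rho\epsilon}{1600\,J\sigma\sqrt{\tau L}}\Big\},\qquad T\ge\max\Big\{\frac{54\rho\Delta}{\eta\epsilon^2},\frac{360J\sigma^2}{\epsilon^2}\Big\}.$$
Then $U+V\le\epsilon^2/2$ and $\mathbb E\,\mathcal R(\hat x)^2\le\epsilon^2$. Since $J$ is logarithmic in $T$, one may take
$$T=\tilde{\mathcal O}\Big(1+\frac{\rho\Delta+\sigma^2}{\epsilon^2}+\frac{\sqrt{\tau L}\,\Delta\sigma}{\epsilon^3}\Big).$$

*Proof.* For every $\theta>0$, Lemma 2(1) gives
$$\theta\,d(x,y)\le\tfrac32\big(L\|x-y\|^2+\tau\theta^2\big).$$
Optimizing over $\theta$ yields $d(x,y)\le3\sqrt{\tau L}\,\|x-y\|$. Hence $M\le3\eta\sqrt{\tau LU}/\rho$.

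Put
$$a_1=\frac{4\rho\Delta}{\eta T},\qquad a_2=\frac{6J\sigma^2}T,\qquad a_3=\frac{144J\sigma\eta\sqrt{\tau L}}\rho .$$
Lemmas 3(1) and 1 give
$$U\le a_1+4V,\qquad V\le a_2+a_3\sqrt U\le a_2+U/8+2a_3^2 .$$
It follows that $U\le2a_1+8a_2+16a_3^2$ and $U+V\le\frac94a_1+10a_2+20a_3^2$. Each of these three terms is at most $\epsilon^2/6$. ∎

**Remark 1 (The earlier rates are retained).** Theorem 1 may always be applied with $q=2$, which gives the minimum in the abstract. In that case $\nu=0$, so Lemma 3(1) suffices with $p^t\equiv0$, and neither Assumption 3 nor convexity of the samples is used.

Under (2) and bounded variance,
$$\operatorname{Var}(s_\xi(x)-s_\xi(y))\le\min\{4\sigma^2,L^2\|x-y\|^2\}\le2\sigma L\|x-y\|.$$
Appendix A then applies with $\nu=1$ and $d(x,y)=L\|x-y\|/2$. So Theorem 2 holds with $L$ in place of $\sqrt{\tau L}$, which recovers the MVR rate up to logarithms.

### 4.5 A matching lower bound

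We use the simultaneous-query model of Arjevani et al. (2023), restricted to feasible points. A *$K$-point algorithm* may be randomized and knows $f$ completely. In each round it does the following:

1. It makes up to $K$ adaptive first-order queries to $r_2$.
2. It chooses $K$ points and receives the values and subgradients of one fresh sample $h_\xi$ at those points.

All queries and the output lie in $\operatorname{dom}f$. This class includes MDCA, online DCA-PAGE and Algorithm 1.

**Theorem 3 (Lower bound).** There is a universal $c>0$ with the following property. Let $q\in[2,\infty]$, $\tau\ge\rho$, $K\ge1$ and $0<\epsilon\le c\min\{\sigma,\sqrt{\rho\Delta}\}$. In some dimension there is a distribution of instances satisfying Assumptions 1, 2 and 3(A) on which every $K$-point algorithm using
$$N\le\frac c{\log(\rho\Delta/\epsilon^2)}\cdot\frac{\rho\Delta\sigma^2}{\epsilon^4}\min\Big\{1,\frac{\sqrt\kappa\,\epsilon}\sigma\Big\}^\nu$$
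samples has $\mathbb E\,\mathcal D(\hat x)^2\ge\mathbb E\,\mathcal R(\hat x)^2>\epsilon^2$. In these instances $H$ is $\rho$-smooth and $r_2$ is $2\rho$-smooth.

*Proof sketch.* The instance is a chain of about $\rho\Delta/\epsilon^2$ links. Each link is opened by a hidden key made of up to $\kappa$ orthogonal pieces. A rare convex sample reveals one piece of the current key, and a constant fraction of the pieces is needed. The full proof is in Appendix B.

If in addition $\epsilon\le\rho\Delta/\sigma$, the last term of (5) dominates up to logarithms. Theorems 1 and 3 then determine the minimax complexity up to logarithms.

## 5 Single-loop variant

Suppose now that $G$ is also sampled and that only $\operatorname{prox}_{r_1/\rho}$ is available. For smooth $G$ and $H$, Chayti and Jaggi (2025, Theorem 5) obtain $\mathcal O(\epsilon^{-4})$ for a smoothed surrogate of $F$. We bound the proximal-gradient mapping of $F$ itself,
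$$\mathcal G(x):=\rho\Big(x-\operatorname{prox}_{r_1/\rho}\Big(x+\frac{s(x)-\nabla G(x)+w(x)}\rho\Big)\Big).$$

**Theorem 4 (Single-loop rate).** Let Assumptions 1–3 hold, except that $f$ need not be strongly convex, and let $r_1$ be proper, closed and convex. Let $G=\mathbb EG_\xi$ be $L_G$-smooth with trace at most $\tau$. Suppose its samples, with subgradients $s^G_\xi$, satisfy Assumption 2. Fix $\rho\ge2L_G$ and $0<\epsilon\le\sqrt{\rho\Delta}$.

Run Algorithm 1 with $s_\xi-s^G_\xi$ in place of $s_\xi$, and with step 3 replaced by
$$\tilde x^{t+1}=\operatorname{prox}_{r_1/\rho}\big(x^t+(g^t+w(x^t))/\rho\big).$$
Use the parameters of Theorem 1 for $(2\sigma,2\tau)$. Then $\mathbb E\|\mathcal G(\hat x)\|^2\le\epsilon^2$, and the total number of samples satisfies (5).

*Proof.* Let $B_G$ and $d_G$ be the analogues of $B$ and $d$ for $G$. Put $\hat B=B+B_G$, $\hat d=d+d_G$ and $e^t=g^t-s(x^t)+\nabla G(x^t)$. Lemma 1 holds with $(2\sigma,\hat d)$, since $\hat d$ dominates the pseudometric of $s_\xi-s^G_\xi$. Adding the two instances of Lemma 2 gives that lemma for $(\hat B,\hat d)$.

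With $x=x^t$, $y=\tilde x^{t+1}$ and $\zeta=y-x$, optimality of the prox step gives
$$r_1(y)\le r_1(x)+\langle g^t+w(x),\zeta\rangle-\rho\|\zeta\|^2 .$$
Using convexity of $r_2$ and $2B_G(y,x)\le\frac\rho2\|\zeta\|^2$, we obtain
$$F(y)+\hat B(y,x)\le F(x)+\langle e^t,\zeta\rangle-\rho\|\zeta\|^2+2B_G(y,x)\le F(x)+\langle e^t,\zeta\rangle-\tfrac\rho2\|\zeta\|^2 .$$
This is (3) for $\hat B$.

In case (A), $\hat B(\cdot,x)$ has trace at most $2\tau$. In case (B), $F+\hat B(\cdot,x)$ differs from $P+G$ by an affine function, so it has trace at most $2\tau$. Thus Lemma 3(2) holds with $2\tau$, and the proof of Theorem 1 gives $U+V\le\epsilon^2/2$. Nonexpansiveness of the prox gives $\|\mathcal G(x^t)\|\le\rho\|\zeta\|+\|e^t\|$, which completes the proof. ∎

In Example 1 we may take $L_G=\tau=2D^2$, $\sigma=4cD$ and $\Delta=c^2$. For $\epsilon\le cD$, Theorem 4 gives $\tilde{\mathcal O}((cD/\epsilon)^3)$ oracle calls, with no density assumption on the data.

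## 6 Discussion and Conclusion

**Summary.** For convex samples, the decrease produced by DCA controls the first-moment variation of the sample subgradients. A multiscale estimator turns this into variance reduction. The resulting exponent is $3+1/(q-1)$, and it is optimal. At $q=2$, Theorem 3 also shows that the Polyak rate of Chayti and Jaggi is optimal up to a logarithm, even for convex samples.

**Limitations and future directions.**

- Rates below $\epsilon^{-4}$ are proved only when one side is regular. A nonsmooth $H$ together with an $\ell_1$ term in $r_1$ is not covered.
- Theorem 1 uses batches that grow as $\epsilon\to0$, although they can be streamed. A constant batch is obtained only for smooth $H$.
- The lower bound uses instances of type (A), feasible queries, and samples that are not revisited adaptively. Optimality within case (B) alone is not established.
- The parameters depend on $\tau$, $\sigma$, $q$ and $\Delta$. We report no experiments.

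## A Proof of Lemma 1

**Step 1 (interpolation).** Let $Q$ be the centered version of $s_\xi(x)-s_\xi(y)$. Then $\|Q\|_{L^1}\le2d(x,y)$ and $\|Q\|_{L^q}\le2\sigma$. Hölder's inequality gives
$$\mathbb E\|Q\|^2\le\|Q\|_{L^1}^\nu\|Q\|_{L^q}^{2-\nu}\le4\sigma^{2-\nu}d(x,y)^\nu.\tag{6}$$
The remaining steps use only (6), the variance bound $\sigma^2$, and the triangle inequality for $d$.

**Step 2 (telescoping).** Let $\bar Y_{j,k}$ be the mean of $Y_{j,k}(\xi)$ over a fresh $\xi$, with the anchors fixed. Put $v_{j,k}:=\mathbb E\operatorname{Var}_\xi Y_{j,k}\le4\sigma^2$.

Fix $t$ and write $k_j=k_j(t)$. Then $z_{0,k_0}=x^t$ and $k_{j+1}=\lfloor k_j/2\rfloor$, and the highest level in $g^t$ has $k_j=1$. Hence $\sum_j\bar Y_{j,k_j}=s(x^t)$, and
$$e^t=\sum_j\varepsilon_j,\qquad\varepsilon_j:=c_{j,k_j}-\bar Y_{j,k_j}.$$

**Step 3 (covariances).** The error $\varepsilon_j$ averages $b2^j$ terms, one per sample. Each term has conditional mean zero given everything preceding its sample, because its anchors are already fixed. Terms belonging to different samples are therefore orthogonal.

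Levels $i$ and $j$ share at most $b2^{\min\{i,j\}}$ samples. By Cauchy–Schwarz,
$$\mathbb E\langle\varepsilon_i,\varepsilon_j\rangle\le\frac{2^{-|i-j|/2}}b\sqrt{2^{-i}v_{i,k_i}\cdot2^{-j}v_{j,k_j}} .$$
Since $\sum_{l\in\mathbb Z}2^{-|l|/2}=3+2\sqrt2<6$, the arithmetic–geometric mean inequality gives
$$\mathbb E\|e^t\|^2\le\frac6b\sum_j2^{-j}v_{j,k_j}<\infty.$$
A block of level $j$ is used for at most $2^j$ values of $t$. Therefore
$$TV\le\frac6b\sum_{j<J}\ \sum_{1\le k\le T/2^j}v_{j,k}.\tag{7}$$

**Step 4 (one level).** We have $v_{j,1}\le\sigma^2$. For $k\ge2$, every step $x^r\to x^{r+1}$ between the two anchors of $Y_{j,k}$ has $r$ in one of the two preceding blocks. Each step thus occurs for at most two values of $k$, and
$$\sum_{2\le k\le T/2^j}\mathbb E\,d(z_{j,k},z_{j+1,\lfloor k/2\rfloor})\le2TM .$$
By (6) and concavity of $u\mapsto u^\nu$,
$$\sum_{2\le k\le T/2^j}v_{j,k}\le4\sigma^{2-\nu}(T2^{-j})^{1-\nu}(2TM)^\nu .$$
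Substituting into (7) proves the lemma. ∎

## B Proof of Theorem 3

The use of a randomly rotated chain with rare informative samples follows Carmon et al. (2020) and Arjevani et al. (2023). We need a different chain, because our samples must be convex and $H$ must obey a trace bound.

**Step 1 (construction).** Fix integers $m,k\ge1$ and $\beta\in(0,1]$. Write $x=(z,y)\in\mathbb R^{n_0}\times\mathbb R^{n_0}$. Draw independent, uniformly random orthonormal families: $\{\mathbf u_{il}\}_{i\le m,\,l\le k}$ in the first factor and $\{\mathbf a_i,\mathbf v_i\}_{i\le m}$ in the second. Set
$$u_{il}=\langle\mathbf u_{il},z\rangle,\qquad u_i=k^{-1/2}\sum_lu_{il},\qquad a_i=\langle\mathbf a_i,y\rangle,\qquad v_i=\langle\mathbf v_i,y\rangle,$$
with constants $a_0:=15$ and $a_{m+1}:=0$. The functionals $u_i,a_i,v_i$, $1\le i\le m$, are orthonormal.

With $p=3+\log_2m$, define
$$\mathsf N(t)=\Big(1+\sum_{i\le m}(t_i)_+^p\Big)^{1/p},\qquad\ell_{il}=\sqrt k\,u_{il}+a_{i-1}-2v_i-9,$$
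$$H_l=\mathsf N(\ell_{1l},\dots,\ell_{ml}),\qquad H=\frac1k\sum_lH_l .$$
A sample is $\xi=(\chi,l)$, with independent $\chi\sim\mathrm{Bernoulli}(\beta)$ and uniform $l$. We set $h_\xi=\chi H_l/\beta$. These functions are convex and $C^2$, with mean $H$.

Fix $C^2$ functions $\psi$ and $\phi$ such that:

- $\psi=0$ on $(-\infty,\frac18]$, $\psi=1$ on $[\frac14,\infty)$, and $0\le\psi'\le16$;
- $\phi=0$ on $(-\infty,-4]$, $\phi'=1$ on $[-3,15]$, $\phi'=0$ on $[16,\infty)$, and $0\le\phi'\le1$.

Then $0\le\phi\le20$. With $\omega=1/5120$, put
$$\Gamma=\sum_{i=1}^m\Big\{\phi(a_i)\big[\omega\psi(u_i)+18\psi(a_i/\omega)+18\psi(a_{i+1}/\omega)\big]+18\psi(a_i)\phi(v_i)\Big\},\qquad\Theta=H+\Gamma .$$

**Step 2 (regularity).** Let $\alpha_i=(t_i)_+/\mathsf N(t)$, so that $\sum_i\alpha_i^p\le1$. Direct differentiation and $\mathsf N\ge1$ give
$$\partial_i\mathsf N=\alpha_i^{p-1},\qquad\|\nabla\mathsf N\|\le1,\qquad0\preceq\nabla^2\mathsf N\preceq p\operatorname{diag}(\alpha_i^{p-2}).$$
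By Hölder's inequality, $\sum_i\alpha_i^{p-2}\le m^{2/p}\le4$.

For fixed $l$, the vectors $\nabla\ell_{il}$ are orthogonal, with squared norms at most $6k$. Moreover, $\frac1k\sum_{l,i}\langle\nabla\ell_{il},x'\rangle^2\le6\|x'\|^2$ for every $x'$. Consequently
$$\|\nabla H_l\|\le\sqrt{6k},\qquad\|\nabla^2H\|\le6p,\qquad\operatorname{tr}\nabla^2H\le24kp .$$
In particular,
$$\|\nabla h_\xi-\nabla H\|_{L^q}\le2\sqrt{6k}\,\beta^{1/q-1}\le5\sqrt k\,\beta^{-1/(2-\nu)}.\tag{8}$$

Write $\pi_{il}=\partial_i\mathsf N(\ell_{1l},\dots,\ell_{ml})$. Then $\nabla_zH=k^{-1/2}\sum_{i,l}\pi_{il}\mathbf u_{il}$, so $\|\nabla_zH\|\le1$. Also $\|\nabla_yH\|\le\sqrt5$.

Each of the coordinates $u_i,a_i,v_i$ enters at most two summands of $\Gamma$. Hence $0\le\Gamma\le1100m$, $\|\nabla^2\Gamma\|\le C_0$ and $\|\nabla_y\Theta\|\le R:=C_0\sqrt m$ for a universal $C_0$.

The derivative $\partial_{u_i}\Gamma$ lies in $[0,\frac1{16}]$ and vanishes for $u_i\le\frac18$. Thus $\|\nabla_z\Gamma\|\le\|z\|/2$. It follows that $\nabla\Theta$ maps
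$$\mathcal X:=\{\|z\|\le2,\ \|y\|\le R\}$$
into itself.

Let $\lambda=24p+C_0$, let $\iota_{\mathcal X}$ be the convex indicator of $\mathcal X$, and set
$$f=\tfrac\lambda2\|x\|^2+\iota_{\mathcal X},\qquad r_2=\tfrac{\lambda-1}2\|x\|^2+\Gamma,\qquad x^0=0 .$$
The function $f$ does not depend on the random families, and $r_2$ is convex and $2\lambda$-smooth. On $\mathcal X$ we have $F=\frac12\|x\|^2-\Theta$. Since $H$ is $\sqrt6$-Lipschitz, $F(0)-\inf F\le3+1100m\le1103m$.

For $x\in\mathcal X$, the unconstrained DCA step $(1-\frac1\lambda)x+\frac1\lambda\nabla\Theta(x)$ lies in $\mathcal X$. With modulus $\lambda$, the residual is therefore
$$\mathcal R(x)=\|x-\nabla\Theta(x)\| .$$

**Step 3 (a small residual forces the end of the chain).** We claim that
$$x\in\mathcal X,\quad\mathcal R(x)\le\omega/4\quad\Longrightarrow\quad a_m\ge\omega/4 .$$
Let $\pi_i=\frac1k\sum_l\pi_{il}\in[0,1]$ and $\pi_{m+1}=0$. Under the hypothesis, each of $u_i,a_i,v_i$ is within $\omega/4\le\frac1{16}$ of the corresponding derivative of $\Theta$. These derivatives satisfy
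$$\partial_{u_i}\Theta\ge\pi_i,\qquad\partial_{v_i}\Theta=-2\pi_i+18\psi(a_i)\phi'(v_i),$$
$$\partial_{a_i}\Theta=\pi_{i+1}+\phi'(a_i)\big[\omega\psi(u_i)+18\psi(a_i/\omega)+18\psi(a_{i+1}/\omega)\big]+E_i ,$$
where $E_i\ge0$ collects the terms containing $\psi'$ and vanishes for $a_i\ge\frac14$. Thus, for all $i$,
$$-\tfrac1{16}\le a_i\le16,\qquad v_i\ge-\tfrac{33}{16}.$$

Call link $i$ *open* if $a_i\ge\omega/4$.

- If link $i$ or link $i+1$ is open, then $a_i>15$. Otherwise $\partial_{a_i}\Theta\ge18$, a contradiction.
- If link $i$ is open, then $v_i>15$. Otherwise $\partial_{v_i}\Theta\ge16$, a contradiction.
- If link $i$ is not open, then $\psi(a_i)=0$, so $v_i\le\frac1{16}$.

The open links therefore form an initial segment $\{1,\dots,j\}$, possibly empty. Suppose $j<m$.

Since $\sum_{i,l}u_{il}^2\le4$, at least $3k/4$ indices $l$ satisfy $\max_i\sqrt k\,|u_{il}|\le4$. For each such $l$,
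$$\ell_{il}\le4+16-30-9<0\quad(i\le j),\qquad\ell_{il}\le4+\tfrac1{16}+\tfrac{33}8-9<0\quad(i\ge j+2),$$
whereas $\ell_{j+1,l}\ge-4+15-\frac18-9\ge1$. Hence $\pi_{j+1,l}\ge2^{-(p-1)/p}\ge\frac12$ for these $l$.

It follows that $\pi_{j+1}\ge\frac38$, so $u_{j+1}>\frac14$. Then $\partial_{a_{j+1}}\Theta\ge\omega$, and so $a_{j+1}\ge3\omega/4$. Link $j+1$ is thus open, a contradiction. This proves the claim.

**Step 4 (information).** Put $k_0=\lceil k/1024\rceil$. We maintain a state $(j,\mathcal L)$, initially $(0,\emptyset)$. After each sample with $\chi=1$, its index $l$ is added to $\mathcal L$. After every $k_0$ such samples, $j$ increases by one and $\mathcal L$ is emptied. The state stops changing when $j=m$. It depends only on the samples, and $|\mathcal L|<k/1024$ at the start of every round.

In state $(j,\mathcal L)$, the *revealed* vectors are:

- $\mathbf a_i$ and all $\mathbf u_{il}$ for $i\le j$;
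- $\mathbf v_i$ for $i\le\min\{j+1,m\}$;
- $\mathbf u_{j+1,l}$ for $l\in\mathcal L$.

Call $x\in\mathcal X$ *blind* if its coordinate along every unrevealed vector has absolute value below
$$\mu:=\min\{\omega/8,\ 1/(16\sqrt k)\}.$$
If $j<m$ and $x$ is blind, then for $i>j$,
$$a_i<\omega/8,\qquad u_i\le2\sqrt{|\mathcal L|/k}+\sqrt k\,\mu<\tfrac18 ,$$
and $\ell_{il}<0$ for $i\ge j+2$. So, in a neighborhood of $x$:

- $\Gamma$ equals its first $j$ summands with $a_{j+1}$ replaced by $0$. This involves only revealed vectors.
- $H_l$ equals $\mathsf N(\ell_{1l},\dots,\ell_{j+1,l},0,\dots,0)$. This involves only revealed vectors and $\mathbf u_{j+1,l}$, which is revealed after the round if $\chi=1$.

Simulate the algorithm, answering its queries with these truncated functions, and with the true functions once $j=m$. Condition on its random seed and on all samples. Each simulated query, and the output, is then a function of the vectors revealed before it is made.

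Given those vectors, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $n_0-m(k+2)$. By Chebyshev's inequality and a union bound, some query or the output fails to be blind with probability at most
$$\frac{(2KN+1)\,m(k+2)\,(4+R^2)}{\mu^2\,\big(n_0-m(k+2)\big)} .$$
This is at most $\frac14$ for large $n_0$. Outside this event, the simulated and true runs coincide, by induction over the queries.

Reaching $j=m$ requires $mk_0$ samples with $\chi=1$. If $N\le mk_0/(4\beta)$, Markov's inequality bounds the probability of this by $\frac14$. With probability at least $\frac12$, the output is therefore blind while $\mathbf a_m$ is unrevealed. By Step 3, it then has $\mathcal R(\hat x)>\omega/4$.

**Step 5 (scaling).** Let $\gamma=8\epsilon/\omega$. Replace each function $\Phi$ of the instance by
$$x\mapsto\frac{\lambda\gamma^2}\rho\,\Phi\Big(\frac{\rho x}{\lambda\gamma}\Big).$$
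This multiplies gradients and the residual by $\gamma$, and Hessians by $\rho/\lambda$. Choose
$$k=\Big\lfloor\min\Big\{\kappa,\frac{\sigma^2}{25\gamma^2}\Big\}\Big\rfloor,\qquad\beta=\Big(\frac{5\gamma\sqrt k}\sigma\Big)^{2-\nu}\le1,$$
and let $m$ be the largest integer with $1103\,m\lambda\gamma^2/\rho\le\Delta$.

For small enough $c$ we have $k,m\ge1$. Since $\lambda=\mathcal O(\log 2m)$,
$$m=\Omega\Big(\frac{\rho\Delta/\epsilon^2}{\log(\rho\Delta/\epsilon^2)}\Big).$$
After scaling, $f$ is $\rho$-strongly convex, $r_2$ is $2\rho$-smooth, and $H$ is $\rho$-smooth with trace at most $k\rho\le\tau$. The initial gap is at most $\Delta$, and (8) gives noise at most $\sigma$.

By Step 4, $\mathbb E\,\mathcal R(\hat x)^2\ge\frac12(\gamma\omega/4)^2=2\epsilon^2$ whenever $N\le mk_0/(4\beta)$. Finally,
$$\frac{mk_0}{4\beta}=\Omega\Big(m\,\frac{\sigma^2}{\epsilon^2}\Big(\frac{\sqrt k\,\epsilon}\sigma\Big)^\nu\Big)=\Omega\Big(m\,\frac{\sigma^2}{\epsilon^2}\min\Big\{1,\frac{\sqrt\kappa\,\epsilon}\sigma\Big\}^\nu\Big),$$
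which is the stated bound. ∎
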